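\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Insurance Menus under the Expected-Value Premium Principle: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han and Li (2026) characterize the menu of excess-of-loss contracts that is optimal for a mean--variance insurer, subject to the first-order condition for truth-telling, when the loss distribution is private information. We give a short, self-contained proof under their stochastic-dominance and boundedness assumptions, without their two restrictions on the length of the type interval. One exchange of integrals shows that the whole menu is priced from a single list of prices for layers of loss. Each customer's own contract then covers exactly the layers worth buying. No Hamilton--Jacobi--Bellman equation or derivative of the customer's utility is needed. The original statement requires two corrections. First, its formula for the insurer's value has a spurious factor $1/2$ and omits initial wealth. Second, it asserts truth-telling however risk aversion depends on the risk type. We prove truth-telling for nondecreasing (in particular, constant) risk aversion, and show by an explicit example that it can fail for decreasing risk aversion.
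\end{abstract}

\noindent\textbf{Keywords:} adverse selection; mean--variance criterion; excess-of-loss insurance; layer pricing.

\section{Introduction}

A buyer of insurance usually knows more about his exposure, and about his tolerance for it, than the seller does. The seller can respond by posting several contracts and letting the buyer choose. Such a menu works as intended only if no customer prefers a contract meant for someone else. This is a global requirement, and a first-order condition alone does not guarantee it.

The study of these menus goes back to \citet{RS76} and \citet{S77}. Later work on monopoly includes \citet{CS12} for general type distributions, and \citet{GMSZ23} and \citet{GLS25} for dual utility. In continuous time, \citet{CS19} solve a mean--variance (MV) Stackelberg game with full information, and \citet{HLL26} introduce private information under the variance premium principle.

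\citet{HL26} treat the expected-value premium principle. Their main result, Theorem 4.3, concerns a hidden risk type $\theta$ with risk aversion $\gamma(\theta)$. It identifies the best risk loading among the solutions of a first-order differential equation (ODE), gives the resulting menu and its value, and asserts that the menu induces truth-telling. Their proof, the only one we know of, uses a verification theorem for an extended Hamilton--Jacobi--Bellman (HJB) system, an implicit equation for the deductible of a misreporting customer, and a contraction argument on a short type interval. It ends by differentiating the customer's utility with respect to the report.

In this paper we prove the result directly, under their assumptions that losses increase stochastically with $\theta$ and that the coefficient of the ODE is bounded with bounded derivative. The MV criterion is additive in time for the strategies of this model, so minimizing a quadratic replaces the HJB system. Ordinary Picard iteration solves the ODE on a type interval of any length. The main step is to integrate the ODE once and exchange the order of integration. This shows that a given layer of loss has the same price in every contract that covers it, and truth-telling reduces to comparing that price with the customer's cost of retaining the layer.

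The theorem is not true exactly as printed, and we make two corrections. The insurer's value is $x_I+\lambda TH(C^*)$ rather than $\frac{\lambda T}{2}H(C^*)$. More importantly, truth-telling needs a condition on $\gamma$. The computation of \citet{HL26} covers constant $\gamma$; see Remark~\ref{rem:gap}. Our proof covers every nondecreasing $\gamma$, continuous or not, and also the slowly decreasing $\gamma$ of Remark~\ref{rem:sc}. Example~\ref{ex} satisfies all the original hypotheses with a smooth decreasing $\gamma$, and its optimal menu sells one coverage at two different premiums. The other parts of the theorem need no monotonicity of $\gamma$.

The ideas behind the main step are classical. Pricing each increment by reference to its marginal buyer is the approach of \citet{GLS84}; see also \citet{W93} and \citet{NS07}. That single crossing and a monotone allocation give global incentive compatibility goes back to \citet{M71}; see also \citet{R87}. The closest insurance results are \citet[Proposition 1]{GMSZ23}, \citet[Proposition 3.4]{GLS25} and, for deductibles, \citet[Proposition 4.3]{AG26}. They concern dual utility and construct the premiums from an envelope formula. Here the premiums are prescribed by the premium principle, and our observation is that the ODE makes them a list of layer prices. None of these results is used in our proofs.

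Section~\ref{sec:2} sets up the game and solves the customer's problem. Section~\ref{sec:3} deduces the companion theorem for hidden risk attitudes. Section~\ref{sec:4} proves the main theorem, Section~\ref{sec:5} gives the counterexample, and Section~\ref{sec:6} concludes.

\section{Stackelberg equilibrium}\label{sec:2}

Claims arrive on $[0,T]$ at Poisson rate $\lambda>0$. Their sizes are independent copies of a positive random variable $Y$ with $\E[Y^2]<\infty$, and $N$ denotes the associated Poisson random measure. A coverage is a deterministic Borel function $l(t,y)$ with $0\le l(t,y)\le y$. If the premium rate is $p(t)$, the surpluses of the customer and the insurer are
\begin{align*}
X_C(t)&=x_C-\int_0^tp(u)\dd u-\int_0^t\!\!\int_0^\infty (y-l(u,y))\,N(\mathrm du,\mathrm dy),\\
X_I(t)&=x_I+\int_0^tp(u)\dd u-\int_0^t\!\!\int_0^\infty l(u,y)\,N(\mathrm du,\mathrm dy).
\end{align*}
Their utilities are $\E[X_C(T)]-\frac{\gamma}{2}\mathrm{Var}[X_C(T)]$ and $\E[X_I(T)]-\frac{\gamma_I}{2}\mathrm{Var}[X_I(T)]$, where $\gamma,\gamma_I>0$. The insurer posts a pricing rule, and the customer then chooses $l$.

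For deterministic $g$, the integral $\int_t^T\!\int g\,\mathrm dN$ is independent of the past. It has mean $\lambda\int_t^T\E[g(u,Y)]\dd u$ and variance $\lambda\int_t^T\E[g(u,Y)^2]\dd u$. Put $L_u=l(u,Y)$ and $R_u=Y-L_u$. Starting from surplus $x$ at time $t$, the two utilities are therefore
\begin{equation}\label{eq:mv}
x-\int_t^T\Big(p(u)+\lambda\E\big[R_u+\tfrac{\gamma}{2}R_u^2\big]\Big)\dd u
\quad\text{and}\quad
x+\int_t^T\Big(p(u)-\lambda\E\big[L_u+\tfrac{\gamma_I}{2}L_u^2\big]\Big)\dd u .
\end{equation}
The following best response is well known; compare \citet{CS19}.

\begin{lemma}\label{lem:br}
Let $\xi\ge0$ and $p(u)=(1+\xi)\lambda\E[L_u]$. From every starting point $(t,x)$, the customer's utility is maximized by $\hat l(y)=(y-\xi/\gamma)_+$, uniquely up to null sets. The insurer's utility at time $0$ is then $x_I+\lambda T\,h(\xi,\gamma,Y)$, where
\[
h(\xi,\gamma,Y):=\E\Big[\xi\,(Y-\xi/\gamma)_+-\tfrac{\gamma_I}{2}(Y-\xi/\gamma)_+^2\Big].
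\]
\end{lemma}

\begin{proof}
The first integrand in \eqref{eq:mv} is $\lambda\E[(1+\xi)Y-\xi R_u+\frac\gamma2R_u^2]$. On $[0,y]$, the quadratic $-\xi r+\frac\gamma2r^2$ has the unique minimizer $r=y\wedge(\xi/\gamma)$. Substituting $\hat l$ into the second expression in \eqref{eq:mv} gives the insurer's utility.
\end{proof}

Since $\hat l$ is optimal from every $(t,x)$, no perturbation on $[t,t+\varepsilon)$ improves it. It is thus also an equilibrium strategy in the sense of \citet{BM10}, which is the notion used by \citet{HL26}.

\section{Risk-attitude uncertainty}\label{sec:3}

Suppose that the law of $Y$ is known and that $\gamma$ is private, with distribution $G$ on $[\gamma_L,\gamma_H]\subset(0,\infty)$. A customer who buys any coverage wants the lowest available loading, and the first-order condition for truth-telling is that the loading be constant. Theorem 3.3 of \citet{HL26} optimizes under this condition.

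\begin{theorem}\label{thm:att}
(1) A constant $\hat\xi\ge0$ is optimal among constant loadings if and only if it maximizes $\int h(\xi,\gamma,Y)\dd G(\gamma)$ over $\xi\ge0$.

(2) The corresponding menu is $\hat l(\gamma)=(y-\hat\xi/\gamma)_+$, $\hat p(\gamma)=(1+\hat\xi)\lambda\E[(Y-\hat\xi/\gamma)_+]$.

(3) The insurer's average utility is $x_I+\lambda T\int h(\hat\xi,\gamma,Y)\dd G(\gamma)$.

(4) Contract $\gamma$ is a best choice for a customer with risk aversion $\gamma$. It is the only one if $\hat\xi>0$ and $\mathbb P(Y>\hat\xi/\gamma)>0$.
\end{theorem}

\begin{proof}
For (1)--(3), integrate the insurer's utility in Lemma~\ref{lem:br} against $G$. For (4), all contracts carry the same loading, and at that loading $\hat l(\gamma)$ is the best of all coverages by Lemma~\ref{lem:br}. Under the two extra conditions, any other contract pays a different indemnity with positive probability and so is strictly worse.
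\end{proof}

\section{Risk-type uncertainty}\label{sec:4}

\subsection{Modelling}

Now let the private type $\theta$ have distribution $G$ on $\Theta=[\theta_L,\theta_H]$, and put $\Delta=\theta_H-\theta_L$. Type $\theta$ has risk aversion $\gamma(\theta)$, where $\gamma$ is a positive Borel function. His claim size $Y_\theta$ has a density, a finite second moment and survival function $S(y,\theta)=1-F(y;\theta)$. A customer who reports $s$ and buys coverage $l$ pays at the rate $(1+\xi(s))\lambda\E[l(t,Y_s)]$. Define
\[
\pi(d,\theta)=\E[(Y_\theta-d)_+]=\int_d^\infty S(y,\theta)\dd y,\qquad
\psi(\theta,d)=\frac{\int_d^\infty\partial_\theta S(y,\theta)\dd y}{\pi(d,\theta)},
\]
and $\phi(\theta,\xi)=\psi(\theta,\xi/\gamma(\theta))$. We use Assumptions 4.1 and 4.2 of \citet{HL26}.

\begin{assumption}\label{ass:1}
For every $y>0$, the function $S(y,\cdot)$ is continuously differentiable and $\partial_\theta S(y,\theta)>0$.\footnote{The original has $y\ge0$. The point $y=0$ must be excluded, because $S(0,\theta)=1$ for all $\theta$.}
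\end{assumption}

\begin{assumption}\label{ass:2}
There are constants $K,M$ such that $\phi\le K$ and $|\partial_\xi\phi|\le M$ on $\Theta\times[0,\infty)$.
\end{assumption}

The numerator of $\phi$ is positive and $\phi$ is finite, so $\pi$, $S$ and $\phi$ are positive everywhere. For convenience we set $\phi(\theta,\xi)=\phi(\theta,0)$ when $\xi<0$.

By Lemma~\ref{lem:br}, a truthful customer chooses the deductible $\xi(\theta)/\gamma(\theta)$, whether or not he is restricted to excess-of-loss coverage. If he keeps this deductible and reports $s$, only his premium changes. Truth-telling therefore requires $s\mapsto(1+\xi(s))\pi(\xi(\theta)/\gamma(\theta),s)$ to be minimal at $s=\theta$. The first-order condition is the ODE of \citet{HL26},
\begin{equation}\label{eq:ode}
\xi'(\theta)=-(1+\xi(\theta))\,\phi(\theta,\xi(\theta)).
\end{equation}
Their main theorem takes this equation as the insurer's constraint.

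\begin{problem}[Insurer's problem]\label{prob}
Maximize the $G$-average of the insurer's utility from truthful customers, over absolutely continuous loadings $\xi:\Theta\to[0,\infty)$ that satisfy \eqref{eq:ode} almost everywhere.
\end{problem}

\subsection{Solution of the optimal menu}

The next result is Theorem 4.3 of \citet{HL26}, with the value in (3) corrected and a hypothesis on $\gamma$ added in (4). Their conditions $CM\Delta<1$ and $Ce^{-K\Delta}\ge1$ on $C=1+\xi(\theta_L)$ are not assumed.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:1} and \ref{ass:2} hold.

(1) For every $C>0$, the equation
\begin{equation}\label{eq:int}
\xi(\theta)=C\exp\Big(-\int_{\theta_L}^\theta\phi(z,\xi(z))\dd z\Big)-1,\qquad\theta\in\Theta,
\end{equation}
has a unique solution $\hat\xi(\cdot,C)$. The set $\mathcal C=\{C>0:\hat\xi(\cdot,C)\ge0\}$ is nonempty. A loading is optimal for Problem~\ref{prob} if and only if it equals $\hat\xi(\cdot,C^*)$, where $C^*$ maximizes
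\[
H(C)=\int_\Theta h\big(\hat\xi(\theta,C),\gamma(\theta),Y_\theta\big)\dd G(\theta)\qquad\text{over }\mathcal C.
\]

(2) For such a $C^*$, put $\hat\xi=\hat\xi(\cdot,C^*)$ and $\hat d=\hat\xi/\gamma$. The optimal menu is
\[
\hat l(\theta)=(y-\hat d(\theta))_+,\qquad \hat p(\theta)=(1+\hat\xi(\theta))\,\lambda\,\E[(Y_\theta-\hat d(\theta))_+].
\]

(3) The insurer's average utility is $x_I+\lambda TH(C^*)$.

(4) Suppose that $\gamma$ is nondecreasing, and let $J^\theta(s)$ be the utility of type $\theta$ under the contract $(\hat l(s),\hat p(s))$. Then $s=\theta$ is the unique maximizer of $J^\theta$ on $\Theta$.
\end{theorem}

\begin{proof}
(1)--(3) Write $\mathcal T\xi$ for the right side of \eqref{eq:int}. It is a Lipschitz function with
\begin{equation}\label{eq:bounds}
Ce^{-K\Delta}-1\le\mathcal T\xi\le C-1.
\end{equation}
Since $e^{-u}$ is $1$-Lipschitz on $[0,\infty)$, we have $|\mathcal T\xi-\mathcal T\eta|(\theta)\le CM\int_{\theta_L}^\theta|\xi-\eta|\dd z$. By induction, for continuous $\xi,\eta$ with values in $[-1,C-1]$,
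\[
|\mathcal T^n\xi-\mathcal T^n\eta|(\theta)\le C\,\frac{(CM(\theta-\theta_L))^n}{n!}.
\]
Taking $\eta=\mathcal T\xi$ shows that the iterates converge uniformly to a fixed point. Taking two fixed points shows that they coincide. By \eqref{eq:bounds}, $\mathcal C\supset[e^{K\Delta},\infty)$.

Equation \eqref{eq:ode} says that $(\log(1+\xi))'=-\phi$, which is \eqref{eq:int} with $C=1+\xi(\theta_L)$. The feasible loadings are thus exactly the $\hat\xi(\cdot,C)$ with $C\in\mathcal C$. By Lemma~\ref{lem:br}, each produces a menu of the form in (2) and gives the insurer $x_I+\lambda TH(C)$. This proves (1)--(3).

(4) For $y>0$ and $r\in\Theta$, put
\[
q(y,r)=(1+\hat\xi(r))S(y,r),\qquad m(y,r)=(1+\gamma(r)y)S(y,r).
\]
These are the charge for the layer of loss at height $y$ under report $r$, and the cost to type $r$ of retaining that layer. Indeed, \eqref{eq:mv} gives
\begin{equation}\label{eq:J}
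J^\theta(s)=x_C-\lambda T\bigg(\int_0^{\hat d(s)}m(y,\theta)\dd y+\int_{\hat d(s)}^\infty q(y,s)\dd y\bigg).
\end{equation}
Note that $m(y,r)-q(y,r)$ has the sign of $y-\hat d(r)$. Since $\hat\xi\ge0$ is strictly decreasing by \eqref{eq:int} and $\gamma$ is nondecreasing,
\begin{equation}\label{eq:sc}
\hat d\text{ is strictly decreasing, and }m(y,\cdot)\text{ is strictly increasing for every }y>0.
\end{equation}
Define the marginal buyer of layer $y$, and the price he pays for it, by
\[
\tau(y)=\inf\{r\in\Theta:\hat d(r)<y\}\quad(\inf\emptyset=\theta_H),\qquad \rho(y)=q(y,\tau(y)).
\]

\emph{Every contract is priced by $\rho$.} Multiplied by $\pi(\hat d(r),r)$, equation \eqref{eq:ode} reads $\int_{\hat d(r)}^\infty\partial_rq(y,r)\dd y=0$. Integrate over $r\in[\theta_L,s]$ and exchange the integrals:
\begin{equation}\label{eq:fubini}
0=\int_{\hat d(s)}^\infty\int_{\tau(y)}^s\partial_rq(y,r)\dd r\dd y=\int_{\hat d(s)}^\infty\big(q(y,s)-\rho(y)\big)\dd y.
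\end{equation}
Fubini's theorem applies because $\int_{\hat d(r)}^\infty|\partial_rq|\dd y\le2C^*K\,\E[Y_{\theta_H}]$. We may therefore replace $q(y,s)$ by $\rho(y)$ in \eqref{eq:J}, which gives
\begin{equation}\label{eq:loss}
J^\theta(\theta)-J^\theta(s)=\lambda T\int_{\hat d(\theta)}^{\hat d(s)}\big(m(y,\theta)-\rho(y)\big)\dd y.
\end{equation}

\emph{Type $\theta$ wants exactly the layers above $\hat d(\theta)$.} Let $y>0$, $y\neq\hat d(\theta)$ and $\tau=\tau(y)$. We claim that $m(y,\theta)-\rho(y)$ has the sign of $y-\hat d(\theta)$. If $\tau=\theta$, this was noted above. Otherwise there are two cases.
\begin{itemize}
\item If $y>\hat d(\theta)$, then $\tau<\theta$. For $r>\tau$ we have $\hat d(r)<y$, so $q(y,r)<m(y,r)$. As $q(y,\cdot)$ is continuous, $\rho(y)\le\lim_{r\downarrow\tau}m(y,r)<m(y,\theta)$.
\item If $y<\hat d(\theta)$, then $\tau>\theta$. For $r<\tau$ we have $\hat d(r)\ge y$, so $q(y,r)\ge m(y,r)$. Hence $\rho(y)\ge\lim_{r\uparrow\tau}m(y,r)>m(y,\theta)$.
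\end{itemize}
For $s\ne\theta$ we have $\hat d(s)\ne\hat d(\theta)$, so the oriented integral in \eqref{eq:loss} is positive.
\end{proof}

The proof of (4) does not use the optimality of $C^*$, so it applies to every $C\in\mathcal C$. The two remarks below are complements to the theorem.

\begin{remark}\label{rem:sc}
Monotonicity of $\gamma$ enters only through \eqref{eq:sc}. Consequently (4) also holds whenever $\gamma$ is continuously differentiable and $\partial_\theta m(y,\theta)>0$ for all $y>0$ and $\theta\in\Theta$. This allows $\gamma$ to decrease slowly. To check \eqref{eq:sc}, note that
\[
\gamma\hat d'=-\big[(1+\hat\xi)\phi+\gamma'\hat d\big]\quad\text{almost everywhere},
\]
which is negative where $\gamma'\ge0$. Where $\gamma'<0$, we have $\partial_\theta S/S>-\gamma'y/(1+\gamma y)\ge-\gamma'\hat d/(1+\hat\xi)$ for $y>\hat d$. Since $\phi$ is an average of $\partial_\theta S/S$ over these $y$, we again get $\hat d'<0$.
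\end{remark}

\begin{remark}\label{rem:max}
\citet{HL26} take the existence of $C^*$ as given. For bounded $\gamma$, it exists if and only if $H(C)\ge0$ for some $C\in\mathcal C$. Indeed, \eqref{eq:int} and Gr\"onwall's inequality give $|\hat\xi(\theta,C)-\hat\xi(\theta,C')|\le|C-C'|e^{CM\Delta}$, so $\mathcal C$ is a closed subset of $[1,\infty)$. Moreover,
\[
|h(\xi,\gamma,Y_\theta)|\le(\gamma+\gamma_I)\,\E\big[Y_{\theta_H}^2\mathbf 1_{\{Y_{\theta_H}>\xi/\gamma\}}\big].
\]
By dominated convergence and \eqref{eq:bounds}, $H$ is continuous and tends to $0$ as $C\to\infty$. The claim follows.
\end{remark}

\section{A numerical counterexample}\label{sec:5}

We now show that the hypothesis on $\gamma$ in Theorem~\ref{thm:main}(4) cannot simply be deleted. Fix a deductible $\delta\ge0$. By Tonelli's theorem, $\pi(\delta,\cdot)$ is absolutely continuous with logarithmic derivative $\psi(\cdot,\delta)$. Together with \eqref{eq:int}, this compares the prices of that deductible under two reports $a<b$:
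\begin{equation}\label{eq:ratio}
\log\frac{(1+\hat\xi(b))\,\pi(\delta,b)}{(1+\hat\xi(a))\,\pi(\delta,a)}=\int_a^b\big(\psi(r,\delta)-\psi(r,\hat d(r))\big)\dd r.
\end{equation}

\begin{proposition}\label{prop:fail}
Let Assumptions~\ref{ass:1} and \ref{ass:2} hold, let $\gamma$ be continuous, and let $\psi(\theta,\cdot)$ be strictly increasing for each $\theta$. If $\hat d$ is not monotone, then two contracts in the menu have the same coverage and different premiums. In particular, some type strictly gains by misreporting.
\end{proposition}

\begin{proof}
Since $\hat d$ is continuous and not monotone, there are $a<b$ such that $\hat d(a)=\hat d(b)=:\delta$ and $\hat d-\delta$ has one strict sign on $(a,b)$. By \eqref{eq:ratio}, $\hat p(a)\ne\hat p(b)$. The type assigned the higher premium prefers the other contract.
\end{proof}

\begin{example}\label{ex}
Let $0<\varepsilon\le0.01$, let $G$ be any distribution on $\Theta=[0,\varepsilon]$, and take
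\[
\gamma_I=1,\qquad\gamma(\theta)=2-(\theta/\varepsilon)^2\in[1,2],\qquad S(y,\theta)=e^{-y}\big(1+\theta(1-e^{-y})\big).
\]
The density $(1+\theta)e^{-y}-2\theta e^{-2y}$ is positive, and Assumption~\ref{ass:1} holds. With $k(d)=1-\frac12e^{-d}$,
\[
\pi(d,\theta)=e^{-d}(1+\theta k(d)),\qquad\psi(\theta,d)=\frac{k(d)}{1+\theta k(d)}.
\]
Thus $0<\psi<1$ and $0<\partial_d\psi\le\frac12$, and Assumption~\ref{ass:2} holds with $K=1$ and $M=\frac12$.

We first locate $C^*$. With $d=\xi/\gamma(\theta)$, we have $h=\xi\pi(d,\theta)-\int_d^\infty\pi(y,\theta)\dd y$. The function $e^y\pi(y,\theta)$ is nondecreasing in $y$ and takes values in $[1,1.01]$, so
\[
(\xi-1.01)e^{-d}\le h\le(\xi-1)\,\pi(d,\theta)\le1.01\,(\xi-1)_+\,e^{-\xi/2}.
\]
By \eqref{eq:bounds}, $0.99C-1\le\hat\xi(\cdot,C)\le C-1$. Hence, on $\mathcal C$,
\[
H(C)\le0\ \text{ for }C\le2,\qquad H(3)\ge0.96e^{-2}>0.12,\qquad H(C)\le8.08e^{-4.5}<0.1\ \text{ for }C\ge11.
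\]
The last bound uses $\hat\xi\ge9$ and the fact that $(\xi-1)e^{-\xi/2}$ decreases on $[3,\infty)$. A maximizer exists by Remark~\ref{rem:max}, and every maximizer satisfies $2<C^*<11$. Therefore $C^*M\Delta<1$ and $C^*e^{-K\Delta}\ge1$, so the two additional conditions of \citet{HL26} hold as well.

Since $\gamma'(0)=0$, we have $\hat d'(0)=\hat\xi'(0)/2<0$. On the other hand,
\[
\hat d(\varepsilon)=\hat\xi(\varepsilon)\ge0.99C^*-1>\frac{C^*-1}{2}=\hat d(0).
\]
So $\hat d$ is not monotone. By Proposition~\ref{prop:fail}, the optimal menu violates truth-telling.
\end{example}

\begin{remark}\label{rem:gap}
In their proof of (4), \citet{HL26} give a type-$\theta$ customer who selects contract $s$ the deductible $\hat\xi(s)/\gamma(\theta)$, whereas the menu specifies $\hat\xi(s)/\gamma(s)$. They then cancel terms using \eqref{eq:ode}, which holds at the latter deductible. The two agree when $\gamma$ is constant.

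Adopting the former deductible as the definition of a deviation does not restore the general claim. In Example~\ref{ex}, let $\varepsilon\to0$, let type $\varepsilon$ report $0$, and put $\delta=\hat d(\varepsilon)\in[0.98,10]$. Since $\hat d(r)=\delta/\gamma(r)+O(\varepsilon)$, the integral in \eqref{eq:ratio} over $[0,\varepsilon]$ is at least $c\varepsilon$ for some constant $c>0$ and all small $\varepsilon$. At the deductible $\delta$, the false report thus saves an amount of order $\varepsilon$. Moving the deductible to $\hat\xi(0)/\gamma(\varepsilon)=\hat\xi(0)=\delta+O(\varepsilon)$ costs only $\lambda T\int_\delta^{\hat\xi(0)}(m(y,\varepsilon)-q(y,0))\dd y=O(\varepsilon^2)$. This deviation too is profitable for small $\varepsilon$.
\end{remark}

\section{Conclusion}\label{sec:6}

Under Assumptions~\ref{ass:1} and \ref{ass:2}, the characterization of the optimal menu in \citet{HL26} follows from the minimization of a quadratic and Picard iteration. For nondecreasing risk aversion, truth-telling follows from the identity \eqref{eq:fubini}, which turns the first-order condition into a common price list for layers of loss. When risk aversion falls quickly with the risk type, the first-order condition can produce two prices for the same coverage. Finding the best truthful menu in that case requires imposing the global constraints directly, and we do not solve that problem here.

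\end{document}
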